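\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

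\title[Optimal CCEs with a Mean Field in the Drift]{Optimal Coarse Correlated Equilibria with a Mean Field in the Drift: Limits of Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far the linear programming (LP) approach of Campi, Cannerozzi and Tzouanas to optimal mean-field coarse correlated equilibria extends to drifts that depend on the population. In control-affine games with a reflection symmetry, a nondegenerate interaction in the drift, however weak, leaves their LP with nothing but lotteries over Nash equilibria. In an explicit example its value jumps from the best possible to the worst possible, while the true value does not move. If a $C_b^2$ drift has a nonzero mixed derivative in the mean field and the action, no other small LP can take its place. For every such drift we construct one fixed one-dimensional game in which describing the equilibrium lotteries over certain $O(n^2)$ population flows, to accuracy $n^{-O(1)}$, takes $2^{\Omega(n)}$ linear inequalities, and in which checking a lottery to inverse polynomial accuracy is PSPACE-hard. When the game is part of the input, approximating the moderator's value is PSPACE-hard as well. If instead the control enters additively and the coefficients are bounded, Lipschitz and efficiently computable, checking takes randomized quasi-polynomial time.
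\end{abstract}

\maketitle

{\noindent\small\textbf{AMS 2020:} 91A16, 90C05, 68Q17.}

\section{Introduction}

In a mean field game (MFG) \cite{HMC,LL}, a representative player optimizes against the distribution of a large population. A coarse correlated equilibrium (CCE) \cite{MV} adds a moderator, who draws recommendations from a public lottery. Obedience must be at least as good as any strategy chosen in ignorance of the draw. In a finite normal-form game this requirement is a short list of linear inequalities, which is why CCEs are regarded as a tractable solution concept.

Mean-field CCEs were studied in discrete time in \cite{Muller}. They were defined in continuous time in \cite{CCF}, where the population enters both the costs and the drift. Campi, Cannerozzi and Tzouanas \cite{CCT} recently considered the problem of selecting the CCE that minimizes a given criterion. They formulate a linear program over lotteries of occupation measures and show that it has a solution. Under a convexity condition, they prove that its value $V^{LP}$ is an upper bound for the moderator's true value $V$. These results allow a mean field in the drift. The equality $V^{LP}=V$ and the primal-dual learning algorithm of \cite{CCT}, on the other hand, assume that the drift does not depend on the population. Our aim is to find out how far that assumption can be relaxed.

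As in \cite{CCF,CCT}, a deviation is a control adapted to the player's own noise. If the drift ignores the population, a deviation produces the same state process under every outcome of the lottery, and the best deviation solves a one-dimensional control problem. Otherwise one control steers a family of states, one for each outcome. The LP of \cite{CCT} handles this family by asking that the law of the action be the same under all outcomes, and that the deviation be Lipschitz in the drift. We show that this device can fail completely, and that for a large class of drifts it has no efficient substitute.

Our first result concerns the LP of \cite{CCT} itself. Consider a game that is affine in the control and symmetric under reflection, and whose drift depends on the mean field in a nondegenerate way. Then the equilibria of the LP are exactly the lotteries over Nash equilibria (Theorem~\ref{thm:collapse}). The reason is that a deviation can use the outcome of the lottery through the correlation between state and action, while the law of the action stays fixed. We then exhibit a convex game with drift $(1+\delta y)a$, where $y$ is the mean field and $a$ the action, and with a criterion taking values in $[0,1]$. In this game $V^{LP}=V=0$ for $\delta=0$, whereas $V^{LP}=1$ and $V=0$ for all small $\delta>0$.

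Our second and main result applies to all linear formulations and all algorithms. Let $b(x,y,a)$ be any $C_b^2$ drift with
\[
\partial_y\partial_a b\not\equiv0,
\]
so that the population affects the effectiveness of the control somewhere. We construct a single game with this drift that has the following two properties (Theorem~\ref{thm:lower}). First, there are lists of $O(n^2)$ population flows on which every LP describing the CCEs to accuracy $n^{-O(1)}$ has $2^{\Omega(n)}$ inequalities, whatever auxiliary variables it uses. This bound is unconditional. Second, it is PSPACE-hard to decide, to inverse polynomial accuracy, whether a finite lottery is a CCE. The state is scalar, the noise is nondegenerate, and the horizon and the coefficients are fixed. Only the lottery and the accuracy vary. When the game is part of the input, we deduce that approximating $V$ is PSPACE-hard (Corollary~\ref{cor:value}).

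We complement these bounds with algorithms for bounded, Lipschitz and efficiently computable coefficients (Theorem~\ref{thm:upper}). Checking a lottery is always in PSPACE. Without a mean field in the drift, there are LPs of polynomial size. For drifts $b_1(x,y)+b_2(a)$, checking takes randomized quasi-polynomial time. Hence, among such drifts of the form $b_1(x,y)+b_2(y,a)$, the mixed derivative decides exactly when PSPACE-hardness can occur, unless PSPACE has randomized quasi-polynomial algorithms.

Several earlier results are close in spirit. Optimal correlated equilibria and CCEs are NP-hard in succinct finite games \cite{BL,PR}, and the complexity of stationary CCEs of Markov games is studied in \cite{FKPP}. Control under partial observation is PSPACE-hard \cite{PT}, and hardness persists when only a fixed scenario is hidden \cite{SKD}. Liu, Wang and Jin \cite{LWJ} use the fact that an opponent who mixes Markov policies creates such a hidden scenario. This is also the mechanism behind our lower bounds. In those works the reduction chooses the states and the transitions. Here the drift is prescribed, and the instance has to be encoded in flows that the population itself can generate. After that encoding, we rely on Shamir's theorem \cite{Shamir} and on the bound of Braun, Fiorini, Pokutta and Steurer \cite{BFPS} for approximate extended formulations, which builds on \cite{FMPTW}. The upper bounds use classical tools, notably the Picard iteration for backward equations \cite{BD,PP}. We are not aware of earlier lower bounds on the size of LP formulations of mean-field CCEs. None of our results contradicts a theorem of \cite{CCT}.

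\subsection*{Structure of the paper}
Section~\ref{sec:ass} fixes the assumptions and Section~\ref{sec:form} recalls the two formulations. Section~\ref{sec:collapse} treats the LP of \cite{CCT}. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:upper} states the upper bounds, which are proved in Appendix~\ref{app}.

\section{Assumptions}\label{sec:ass}

A game is given by a horizon $T$, a statistic $\phi:[0,T]\times\R\to\R$, and functions
\[
(b,f,f^0):[0,T]\times\R\times\R\times A\to\R^3 .
\]
These are the drift, the player's cost and the moderator's cost. Their third argument is the population average of $\phi$.

\begin{assumption}\label{ass:reg}\leavevmode
\begin{enumerate}[label=(R\arabic*)]
\item $A=[-1,1]$, the volatility is $1$, the initial state is $0$, and there are no terminal costs.
\item $\phi\in C_b^{1,2}([0,T]\times\R)$.
\item The functions $b$, $f$ and $f^0$ are bounded and Lipschitz.
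\end{enumerate}
\end{assumption}

We call such games \emph{regular}, and add two comments.
\begin{itemize}
\item Regular games satisfy \cite[Assumptions 2.1]{CCT}, so our lower bounds apply to the class considered there. All games below are regular except those of Corollary~\ref{cor:value}, whose coefficients jump at finitely many times.
\item The constants $C$, and those implicit in $O(\cdot)$, depend only on the game.
\end{itemize}

\section{Probabilistic and Linear Programming Formulations}\label{sec:form}

\subsection{Probabilistic formulation}
Let $W$ be a Brownian motion for a filtration $\mathbb F$. Let $\bbA$ be the set of $A$-valued controls that are progressive for the filtration of $W$. For $\beta\in\bbA$ and a bounded measurable path $y$, set
\[
dX^y_t=b(t,X^y_t,y_t,\beta_t)\,dt+dW_t,\quad X^y_0=0,\qquad
J(\beta,y)=\E\int_0^Tf(t,X^y_t,y_t,\beta_t)\,dt .
\]
For a flow $m=(m_t)$ of probability measures on $\R\times A$, write $y^m_t=\int\phi(t,x)\,m_t(dx,da)$.

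A \emph{correlated flow} $(\lambda,\mu)$ consists of an $\mathbb F$-progressive control and an $\mathcal F_0$-measurable random flow. Let $X$ be the state driven by $\lambda$ and $y^\mu$. Let $J(\lambda,\mu)$ and $J^0(\lambda,\mu)$ be the corresponding expected integrals of $f$ and $f^0$. The correlated flow is \emph{consistent} if $\mu_t=\P((X_t,\lambda_t)\in\cdot\mid\mu)$ for all $t$. Its \emph{external regret} is
\[
\ER(\lambda,\mu)=J(\lambda,\mu)-\inf_{\beta\in\bbA}\int J(\beta,y)\,\P(y^\mu\in dy).
\]
A \emph{mean-field CCE} is a consistent correlated flow with $\ER\le0$ \cite[Definition 3.2]{CCT}. The moderator's value $V$ is the infimum of $J^0$ over mean-field CCEs.

\begin{definition}[Menus]
A \emph{scenario} is a pair $(y,c)$ such that, under some control $\alpha\in\bbA$, we have $\E\phi(t,X^y_t)=y_t$ for all $t$ and $J(\alpha,y)=c$. A \emph{menu} is a finite list $(y^j,c_j)_{j\le K}$ of scenarios, and a \emph{lottery} is a probability vector $p\in\R^K$.
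\end{definition}

Drawing $j$ according to $p$ and recommending the $j$th control gives a consistent correlated flow. Its regret is
\begin{equation}\label{eq:ER}
\ER(p)=\sum_jp_jc_j-\inf_{\beta\in\bbA}\sum_jp_jJ(\beta,y^j).
\end{equation}

\begin{definition}[Formulations and verification]
An \emph{$\varepsilon$-formulation of size $s$} for a menu is a system of $s$ linear inequalities and any number of linear equations, in $p$ and in auxiliary variables, with the following property. Every lottery with $\ER(p)\le-\varepsilon$ extends to a solution, and no lottery with $\ER(p)>\varepsilon$ does.

The \emph{verification problem} of a fixed game has as input a menu with piecewise linear paths and a lottery, all with rational data, and an integer $1/\varepsilon$ written in unary. The task is to distinguish $\ER(p)\le-\varepsilon$ from $\ER(p)\ge\varepsilon$.
\end{definition}

\subsection{The LP formulation}
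We recall the definitions of \cite[Section 4]{CCT}. Let $V_2$ be the set of flows with time-integrable second moment. For $m\in V_2$, let $\cR[m]$ be the set of pairs $\boldsymbol\eta=(\eta,\bar\eta)\in V_2\times\mathcal P_2(\R)$ such that, for all $u\in C_b^{1,2}$,
\[
\int u(T,x)\,\bar\eta(dx)-u(0,0)=\int_0^T\!\!\int\Big(\partial_tu+\tfrac12\partial_x^2u+b(t,x,y^m_t,a)\partial_xu\Big)\eta_t(dx,da)\,dt .
\]
Let $\cR_0$ be the closed convex hull of $\bigcup_m\cR[m]$. Here $\eta_t\,dt$ and $\bar\eta$ are tested against continuous functions of quadratic growth, and $\cR_0$ is compact in this topology. Let $\cM$ be the set of probability measures on $\cR_0$ concentrated on the pairs $\boldsymbol m=(m,\bar m)$ with $\boldsymbol m\in\cR[m]$; see \cite[Lemma 5.2]{CCT}. Set
\[
F[m](\boldsymbol\eta)=\int_0^T\!\!\int f(t,x,y^m_t,a)\,\eta_t(dx,da)\,dt .
\]
A pair $\boldsymbol m\in\cR[m]$ that minimizes $F[m]$ over $\cR[m]$ is an \emph{LP Nash equilibrium}.

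An \emph{LP deviation} \cite[Definition 4.3]{CCT} is a map $\boldsymbol\kappa=(\kappa,\bar\kappa):V_2\to\cR_0$ such that:
\begin{enumerate}[label=(D\arabic*)]
\item $\boldsymbol\kappa(m)\in\cR[m]$ for every $m$;
\item the $A$-marginal of $\kappa_t(m)$ does not depend on $m$, for a.e.\ $t$;
\item for some constant $C_\kappa$ and all $m,m'$,
\[
\int_0^T\cW_2(\kappa_t(m),\kappa_t(m'))\,dt+\cW_2(\bar\kappa(m),\bar\kappa(m'))\le C_\kappa\,d_b(m,m'),
\]
where $d_b(m,m')=\operatorname{ess\,sup}_t\sup_{x,a}|b(t,x,y^m_t,a)-b(t,x,y^{m'}_t,a)|$;
\item the map $\boldsymbol m\mapsto\boldsymbol\kappa(m)$ is continuous on $\cR_0$.
\end{enumerate}
A measure $\rho\in\cM$ is an \emph{LP-CCE} if $\int F[m](\boldsymbol m)\,d\rho\le\int F[m](\boldsymbol\kappa(m))\,d\rho$ for every LP deviation. The value $V^{LP}$ is the minimum over LP-CCEs of the $\rho$-average of $\int_0^T\!\int f^0(t,x,y^m_t,a)\,m_t(dx,da)\,dt$. This minimum exists by \cite[Theorem 5.1]{CCT}.

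We use one representation result \cite[Theorem C.6]{DLT}. If $\boldsymbol\eta\in\cR[m]$ and $\eta_t(dx,da)=\eta^x_t(dx)\,\eta_t(da|x)$, then $\eta^x_t$ is, for a.e.\ $t$, the law at time $t$ of the diffusion with drift $\int b(t,x,y^m_t,a)\,\eta_t(da|x)$.

\section{Collapse of the LP Formulation}\label{sec:collapse}

In this section we identify all LP-CCEs under the following structural condition.

\begin{assumption}\label{ass:sym}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The functions $b$ and $f$ are affine in $a$.
\item $b(t,-x,y,-a)=-b(t,x,y,a)$ and $f(t,-x,y,-a)=f(t,x,y,a)$.
\item For some $c_0>0$, we have $\sup_{x,a}|b(t,x,y,a)-b(t,x,y',a)|\ge c_0|y-y'|$ for all $t$ and all $|y|,|y'|\le\|\phi\|_\infty$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:collapse}
In a regular game satisfying Assumption~\ref{ass:sym}, a measure $\rho\in\cM$ is an LP-CCE if and only if it is concentrated on LP Nash equilibria.
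\end{theorem}

\begin{proof}
The ``if'' part follows from (D1). For the converse, we build an LP deviation that is nearly a best response to most outcomes of $\rho$.

\textbf{Step 1.} By the representation result and It\^o's formula, the paths $y^\eta$ with $\boldsymbol\eta\in\bigcup_m\cR[m]$ have uniformly bounded and uniformly Lipschitz versions. Convex combinations inherit these bounds. Convergence of flows implies weak convergence of the paths, and hence uniform convergence by the Arzel\`a--Ascoli theorem. Therefore $\boldsymbol m\mapsto y^m$ is continuous from $\cR_0$ to $C([0,T])$.

\textbf{Step 2.} For a Borel feedback $\alpha:[0,T]\times\R\to A$, let $\Theta(y,\alpha)$ be its cost against the path $y$, and put $w(y)=\inf_\alpha\Theta(y,\alpha)$. By Girsanov's theorem and Pinsker's inequality, $\Theta$ is Lipschitz in $y$ for the supremum norm, uniformly in $\alpha$. Hence $w$ is Lipschitz. Since the state has a density at positive times, the same argument gives $\Theta(y,\alpha_n)\to\Theta(y,\alpha)$ whenever $\alpha_n\to\alpha$ Lebesgue-a.e.

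Let $\boldsymbol\eta\in\cR[m]$. By (ii), its image under $(x,a)\mapsto(-x,-a)$ lies in $\cR[m]$ and has the same cost, and so does the average of the two. Under that average, the conditional mean $\alpha(t,x)$ of the action can be chosen odd in $x$. By (i) and the representation result, $F[m](\boldsymbol\eta)=\Theta(y^m,\alpha)$. Conversely, every feedback defines an element of $\cR[m]$. Thus
\[
w(y^m)=\inf_{\cR[m]}F[m],
\]
and odd feedbacks suffice in the definition of $w(y^m)$. Convolving with an even kernel and multiplying by $1-1/n$, we may also require the feedback to be Lipschitz, with $\|\alpha\|_\infty<1$.

\textbf{Step 3.} Fix $\rho\in\cM$ and $\varepsilon>0$. By inner regularity, there are disjoint nonempty compact sets $K_1,\dots,K_l\subset\{y^m:\boldsymbol m\in\cR_0\}$, each of diameter at most $\varepsilon$, whose union contains $y^m$ with $\rho$-probability at least $1-\varepsilon$. By Step 2, there are odd Lipschitz feedbacks $\alpha_i$ and a number $\bar\alpha<1$ such that
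\[
\|\alpha_i\|_\infty\le\bar\alpha,\qquad\Theta(y,\alpha_i)\le w(y)+C\varepsilon\quad\text{for }y\in K_i .
\]
Let $d>0$ be less than half the least distance between the $K_i$. For $y\in L^\infty(0,T)$ set
\[
\alpha^y=\sum_i\big(1-\dist(y,K_i)/d\big)^+\alpha_i .
\]
At most one term is nonzero. Let $Z^y$ be the state under the feedback $\alpha^y$ and the path $y$. Its drift is odd in $x$, so $Z^y_t$ has a symmetric law and $\E\alpha^y(t,Z^y_t)=0$. By Gronwall's lemma, $Z^y_t$ and $\alpha^y(t,Z^y_t)$ are Lipschitz in $y\in L^\infty$, with a deterministic constant independent of $t$. This constant may depend on $\rho$ and $\varepsilon$.

\textbf{Step 4.} We now hide $\alpha^y$ in a fixed law of actions. Choose a symmetric probability measure $\nu$ on $A$ with a continuous positive density and with $\nu_2:=\int a^2\,d\nu>\bar\alpha$. For $|z|\le\bar\alpha$, the probability measure
\[
(1+za/\nu_2)\,\nu(da)
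\]
has mean $z$. Its density is bounded below and its distribution function is Lipschitz in $z$. Hence its quantile function $Q(z,u)$ is Lipschitz in $z$, uniformly in $u$. Let $U$ be uniform on $[0,1]$ and independent of $W$. For $m\in V_2$ and $y=y^m$, define
\[
\kappa_t(m)=\mathrm{Law}\big(Z^y_t,\,Q(\alpha^y(t,Z^y_t),U)\big),\qquad\bar\kappa(m)=\mathrm{Law}(Z^y_T).
\]
By (i) and It\^o's formula, (D1) holds and $F[m](\boldsymbol\kappa(m))=\Theta(y,\alpha^y)$. Since $\E\alpha^y(t,Z^y_t)=0$, the $A$-marginal is $\nu$, which gives (D2). The random variables above are Lipschitz in $y$. Together with (iii) this gives (D3), and together with Step 1 it gives (D4).

If $\rho$ is an LP-CCE, it follows that $\int(F[m](\boldsymbol m)-w(y^m))\,d\rho\le C\varepsilon$. The integrand is nonnegative $\rho$-a.e.\ and $\varepsilon$ is arbitrary. Hence $\rho$-a.e.\ $\boldsymbol m$ is an LP Nash equilibrium.
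\end{proof}

\subsection{Example: the largest possible gap}
Let $T=2$, and let $\chi_1,\chi_2$ be the tent functions of integral one on $[0,1]$ and $[1,2]$. Let $Z^\pm$ solve $dZ^\pm_t=\mp\sin Z^\pm_t\,dt+dW_t$ with $Z^\pm_0=0$. Put $e^\pm_t=\E\cos Z^\pm_t$ and $d_t=(e^+_t-e^-_t)/2$. It\^o's formula gives
\[
2\dot d_t=\E\sin^2Z^+_t+\E\sin^2Z^-_t-d_t,
\]
so $d_t>0$ for $t>0$. Set $c=\frac12\int\chi_1d_t^2\,dt>0$ and $\phi(t,x)=\cos x-(e^+_t+e^-_t)/2$. With $y$ truncated to $[-2,2]$, let
\[
b=(1+\delta y)a,\qquad f=-\chi_1(t)\,y\cos x+c\,\chi_2(t)\big(|\sin x|-a\sin x\big),\qquad f^0=\chi_2(t)\,a^2 .
\]
In the first period the players wish to coordinate. In the second they gain from an effort that the moderator dislikes. The criterion takes values in $[0,1]$. Since $b,f$ are affine and $f^0$ is convex in $a$, the convexity condition \cite[Assumption 5.1]{CCT} holds.

\begin{corollary}\label{cor:gap}
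In this game, $V=0$ for all sufficiently small $\delta\ge0$. Moreover, $V^{LP}=0$ for $\delta=0$, and $V^{LP}=1$ for every $\delta>0$.
\end{corollary}

\begin{proof}
Toss a fair coin, recommend the feedback $\mp\sin x$ until time $1$, and recommend $0$ afterwards. Each outcome defines a Lipschitz McKean--Vlasov equation, so we obtain a consistent correlated flow, and $J^0=0$. On $[0,1]$ the two states are within $O(\delta)$ of $Z^\pm$, and the two statistics are $\pm d_t+O(\delta)$. Obedience therefore costs at most
\[
-\int\chi_1d_t^2\,dt+c+O(\delta)=-c+O(\delta).
\]
Under a deviation $\beta$, both states are within $O(\delta)$ of $W_t+\int_0^t\beta_s\,ds$. The first term of $f$ then averages to $O(\delta)$, and the second is nonnegative. Thus $V=0$ for small $\delta$. For $\delta=0$, this CCE induces an LP-CCE by \cite[Proposition 5.2]{CCT}, so $V^{LP}=0$.

For $\delta>0$, Assumption~\ref{ass:sym} holds. Let $\boldsymbol m$ be an LP Nash equilibrium. Switching to the feedback $\sgn\sin x$ at time $1$ leaves the first cost unchanged and makes the second vanish. Hence the second cost already vanishes under $m$. The state has a density, so $a^2=1$ holds $m_t\,dt$-a.e.\ in the second period. Theorem~\ref{thm:collapse} now gives $V^{LP}=1$.
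\end{proof}

\section{Lower Bounds for Arbitrary Formulations}\label{sec:lower}

One might hope to repair the LP by tightening (D2). In this section we show that no repair of polynomial size exists for the following drifts.

\begin{assumption}\label{ass:mixed}
The drift $b=b(x,y,a)$ belongs to $C_b^2(\R^2\times A)$, and $\partial_y\partial_ab\not\equiv0$.
\end{assumption}

We first choose coordinates. Take a point with $|a|<1$ where $\partial_y\partial_ab\neq0$. Moving $y$ slightly, we reach a point $(x_0,y_0,a_0)$ where also $\partial_ab\ne0$. Translate $(x_0,y_0)$ to the origin, rescale $y$, and replace $a$ by $-a$ if necessary. We then have
\begin{equation}\label{eq:normal}
\partial_ab(0,0,a_0)>0,\qquad\partial_yb(0,0,a)=q_0+q(a)\quad\text{with }q(A)=[-1,1],
\end{equation}
for a constant $q_0$. These changes only fix the initial state, the units of the statistic and the labels of the actions, and we keep them throughout. For example, $b=(1+\sin y)a$ satisfies \eqref{eq:normal} with $a_0=0$.

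\begin{theorem}\label{thm:lower}
For every drift satisfying Assumption~\ref{ass:mixed}, written in the coordinates \eqref{eq:normal}, there is a regular game with this drift which has a CCE of strictly negative regret and the following two properties.
\begin{enumerate}[label=(\roman*)]
\item For every $n\ge2$ there is a menu of $O(n^2)$ scenarios and an $\varepsilon\ge n^{-C}$ such that every $\varepsilon$-formulation for this menu has size $2^{\Omega(n)}$.
\item The verification problem is PSPACE-hard.
\end{enumerate}
\end{theorem}

The proof has three parts. Lemma~\ref{lem:paths} shows that the population can generate any slowly varying statistic. Proposition~\ref{prop:embed} uses pulses of the statistic to turn the deviating player's state into a memory: a low, wide pulse records her action, and a tall, narrow pulse pays her for what was recorded. Her problem then becomes an arbitrary quadratic problem in Boolean variables. Finally, we derive (i) and (ii) from that problem.

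\subsection{Construction of the game}
Let $\phi(t,x)=\sin x-b(0,0,a_0)\,t$.

\begin{lemma}\label{lem:paths}
There are rational numbers $T,\ell,\iota\in(0,1)$ and a compact interval $I\subset(-1,1)$ around $a_0$ with the following property. For every $\ell$-Lipschitz path $y$ on $[0,T]$ with $y_0=0$, some deterministic control $a^y$ with values in $I$ gives $\E\phi(t,X^y_t)=y_t$ for all $t$. Moreover, $\pm(a^y_t-a_0)\ge\iota$ whenever $\dot y_t=\pm\ell$.
\end{lemma}

\begin{proof}
For a probability measure $\nu$ on $\R$, set
\[
G(\nu,y,a)=\int\big(b(x,y,a)\cos x-\tfrac12\sin x\big)\,\nu(dx)-b(0,0,a_0).
\]
Both $G$ and $\partial_aG$ are Lipschitz, with the distance $\cW_1$ on $\nu$, and $G(\delta_0,0,a_0)=0$. Choose $I$ with $a_0$ in its interior and $\partial_aG(\delta_0,0,\cdot)>0$ on $I$. Choose $\ell$ smaller than $|G(\delta_0,0,\cdot)|$ at both ends of $I$. Then choose $\iota$ such that $[a_0-\iota,a_0+\iota]\subset I$ and $|G(\delta_0,0,\cdot)|<\ell$ on this interval.

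These strict inequalities hold uniformly on a set $\{\cW_1(\nu,\delta_0)+|y|\le r\}$ with $r>0$. On this set, and for $|z|\le\ell$, the equation $G(\nu,y,a)=z$ has a unique solution $a=\alpha(\nu,y,z)\in I$. The function $\alpha$ is Lipschitz, and $\pm(\alpha(\nu,y,\pm\ell)-a_0)\ge\iota$. Extend it to a globally defined Lipschitz function with values in $I$.

Take $T$ with $(\|b\|_\infty+1)T+\sqrt T\le r$. The McKean--Vlasov equation
\[
dX_t=b(X_t,y_t,a^y_t)\,dt+dW_t,\qquad a^y_t=\alpha(\mathrm{Law}(X_t),y_t,\dot y_t),\qquad X_0=0,
\]
has a unique solution, and $\E|X_t|+|y_t|\le r$ on $[0,T]$. By It\^o's formula, the derivative of $\E\phi(t,X_t)$ is $G(\mathrm{Law}(X_t),y_t,a^y_t)=\dot y_t$ for a.e.\ $t$.
\end{proof}

Put $y^\circ_t=\ell(t-T/2)^+$. Choose continuous piecewise linear functions with rational data as follows.
\begin{itemize}
\item $\chi_1=1$ on $[0,T/4]$ and $\chi_1=0$ on $[T/2,T]$.
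\item $\chi_2=0$ on $[0,T/2]$ and $\int\chi_2y^\circ\,dt=1$.
\item $|\varphi_1|\le1$ on $A$, $\varphi_1=0$ on $I$, and $\varphi_1(\pm1)=\pm1$.
\item $\varphi_2(a)=\pm1$ when $\pm(a-a_0)\ge\iota$. If $a_0=0$, we take $\varphi_2$ odd.
\end{itemize}
With $y$ truncated to $[-1,1]$, the player's cost is
\begin{equation}\label{eq:cost}
f(t,x,y,a)=-\chi_1(t)\,y^3\varphi_1(a)\sin x-\chi_2(t)\,y\,\varphi_2(a).
\end{equation}
The moderator's cost plays no role in Theorem~\ref{thm:lower}.

By Lemma~\ref{lem:paths}, every $\ell$-Lipschitz path with $y_0=0$ and support in $[0,T/4]$ gives a scenario $(y,0)$. The pairs $(\pm y^\circ,-1)$ are scenarios too, and
\begin{equation}\label{eq:reward}
J(\beta,y^\circ)+J(\beta,-y^\circ)=0\qquad\text{for all }\beta\in\bbA .
\end{equation}
In particular, the fair lottery on $\pm y^\circ$ has regret $-1$.

\subsection{Encoding quadratic problems in lotteries}
Fix $n\ge2$ and integer \emph{dates} $0\le k_1\le\dots\le k_n\le n$. Let $B$ be a Brownian motion with filtration $(\cG_s)$. Let $\Pi_n$ be the cube of all $\pi=((Q_{ij})_{i<j},(g_j)_j,z)$ with entries in $[-1,1]$. For $v\in\{\pm1\}^n$, put
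\[
H_\pi(v)=\sum_{i<j}Q_{ij}v_iv_j+\sum_jg_jv_jB_{k_j}-z .
\]
For $s\in\{0,\frac12\}$, let $U^s(\pi)$ be the supremum of $\E H_\pi(v)$ over random signs such that each $v_j$ is $\cG_{k_j+s}$-measurable.

\begin{proposition}\label{prop:embed}
There is an integer $C_0$, depending only on the game, with the following property. For every rational $0<\theta\le1/(C_0n)$ there are a menu of $O(n^2)$ scenarios and an affine map $\pi\mapsto p(\pi)$ from $\Pi_n$ to its lotteries such that
\begin{equation}\label{eq:embed}
U^0(\pi)-C_0n^2\theta\ \le\ 16n^2\theta^{-57}\,\ER(p(\pi))\ \le\ U^{1/2}(\pi)+C_0n^2\theta .
\end{equation}
The paths are piecewise linear. The menu and the map have rational data and are computable in polynomial time.
\end{proposition}

\begin{proof}
\textbf{Step 1.} We define the pulses. Take $B_s=\theta^{-2}W_{\theta^4s}$ and $t_j=\theta^4k_j+2(j-1)\theta^7$. Let $\psi$ interpolate linearly the values $0,2,0,-2,0$ at the points $0,\frac14,\frac12,\frac34,1$, so that $\int\psi=0$ and $\int|\psi|=1$. Let $\bar\psi$ be the tent of height $1$ on $[0,1]$, so that $\int\bar\psi^3=\frac14$. Both functions vanish outside $[0,1]$. The \emph{writing} and \emph{reading} pulses are
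\[
P_j(t)=\theta^{11}\psi\Big(\frac{t-t_j}{\theta^7}\Big),\qquad
R_j(t)=\theta^{10}\bar\psi\Big(\frac{t-t_j-\theta^7}{\theta^9}\Big).
\]
For $C_0$ large, they are $\ell$-Lipschitz and occur without overlap in the order $P_1,R_1,P_2,R_2,\dots$. The $j$th pair is supported in
\[
[\theta^4k_j,\theta^4(k_j+\theta^2)]\subset[0,\theta^3]\subset[0,T/4].
\]
Moreover,
\begin{equation}\label{eq:norms}
\|P_j\|_1=\theta^{18},\quad\|R_j\|_1\le\theta^{19},\qquad
\|R_j\|_3^3=\tfrac14\theta^{39},\quad\|P_j\|_3^3=O(\theta^{40}).
\end{equation}
For a deviation $\beta$, define
\[
u_j=\theta^{-18}\int P_j(t)\,q(\beta_t)\,dt,\qquad
v_j=4\theta^{-39}\int R_j(t)^3\varphi_1(\beta_t)\,dt .
\]
These variables lie in $[-1,1]$ and are $\cG_{k_j+1/2}$-measurable. Conversely, any signs $u_j=v_j$ that are $\cG_{k_j}$-measurable arise from a deviation. Indeed, during $P_j$ one plays an action with $q=v_j\sgn P_j(t)$, and during $R_j$ one plays $v_j$.

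\textbf{Step 2.} We expand the cost, uniformly in $\beta$. Let $y$ be supported in $[0,\theta^3]$, with $\|y\|_\infty\le\theta$. Let $X^0$ be the state for the zero path, and put $D=X^y-X^0$ and $Z=\sup_{t\le\theta^3}|X^0_t|$. Then $\E Z^2\le C\theta^3$, and $|D_t|\le C\|y\|_1$ by Gronwall's lemma. By Taylor's formula and \eqref{eq:normal},
\[
\big|\dot D_t-y_t(q_0+q(\beta_t))\big|\le C\big(|D_t|+|y_t||X^0_t|+y_t^2\big).
\]
Also $|\sin X^y_t-\sin X^0_t-D_t|\le|D_t|(Z+|D_t|)$ for $t\le\theta^3$. Substituting in \eqref{eq:cost}, we obtain
\begin{equation}\label{eq:expand}
-J(\beta,y)=\E\int y_t^3\varphi_1(\beta_t)\Big(\sin X^0_t+\int_0^ty_s(q_0+q(\beta_s))\,ds\Big)dt+O\big(\theta\|y\|_3^3\|y\|_1\big).
\end{equation}

Put $\gamma=\theta^{57}/4$ and let $\varsigma=\pm1$. First take $y=\varsigma P_i+R_j$ with $i\le j$. The term containing $\sin X^0$ is odd in $y$, and the double integral is even. By \eqref{eq:norms}, at a cost $O(\gamma\theta)$ we may keep only $R_j$ in the outer integral and only $\varsigma P_i$ in the inner one. Since $\int P_i=0$, this yields
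\begin{equation}\label{eq:pair}
-\tfrac12\big(J(\beta,y)+J(\beta,-y)\big)=\gamma\big(\varsigma\,\E[u_iv_j]+O(\theta)\big).
\end{equation}
Next take $y=\varsigma R_j$. On its support,
\[
\E|\sin X^0_t-\theta^2B_{k_j}|\le\E Z^2+\|b\|_\infty\theta^3+\E|W_t-W_{\theta^4k_j}|=O(\theta^3).
\]
Hence \eqref{eq:expand} gives
\begin{equation}\label{eq:single}
-J(\beta,\varsigma R_j)=\gamma\theta^{-16}\big(\varsigma\,\E[v_jB_{k_j}]+O(\theta)\big).
\end{equation}

\textbf{Step 3.} We define the lottery. Assign the following weights, each divided by $4n^2$:
\begin{itemize}
\item $(1+\varsigma Q_{ij})/4$ to each of the two paths $\pm(\varsigma P_i+R_j)$, for $i<j$ and $\varsigma=\pm1$;
\item $n/2$ to each of $\pm(P_j+R_j)$, for every $j$;
\item $\theta^{16}(1+\varsigma g_j)/2$ to $\varsigma R_j$, for every $j$ and $\varsigma=\pm1$;
\item $\gamma(n^2+z)/2$ to each of $\pm y^\circ$.
\end{itemize}
These weights are nonnegative and affine in $\pi$, and their sum is at most $1$. The remaining mass goes to the zero path. By \eqref{eq:ER}, \eqref{eq:reward}, \eqref{eq:pair} and \eqref{eq:single},
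\[
\frac{4n^2}{\gamma}\ER(p(\pi))=\sup_\beta\E\Big[n\sum_ju_jv_j+\sum_{i<j}Q_{ij}u_iv_j+\sum_jg_jv_jB_{k_j}\Big]-n^2-z+O(n^2\theta).
\]
Choosing signs $u=v$ as in Step 1 gives the lower bound in \eqref{eq:embed}.

For the upper bound, fix $\beta$ and replace each $v_j$ by the sign of its coefficient in the bracket, taking $+1$ in case of a tie. This coefficient is $\cG_{k_j+1/2}$-measurable, and the bracket does not decrease. The coefficient of $u_i$ is now $nv_i+\sum_{j>i}Q_{ij}v_j$, which has the sign of $v_i$. Replacing $u_i$ by $v_i$ therefore does not decrease the bracket either. The bracket now equals $n^2+z+H_\pi(v)$, which proves the upper bound.
\end{proof}

\subsection{Size of linear formulations}
We use two results of \cite{BFPS}.
\begin{enumerate}[label=(\alph*)]
\item Suppose a set is the projection of a polyhedron defined by $s$ inequalities and any number of equations. Take finitely many of its points and finitely many linear inequalities valid on it. Then the matrix of slacks has nonnegative rank at most $s+1$ \cite[Theorem 1]{BFPS}.
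\item The matrix $\big((1-|S\cap S'|)^2+1\big)$, indexed by the subsets $S,S'$ of a set with $d$ elements, has nonnegative rank $2^{\Omega(d)}$ \cite[Section 3]{BFPS}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take all dates equal to $0$ and restrict to $g=0$, so that $U^0(\pi)=U^{1/2}(\pi)=\max_vH_\pi(v)$. Apply Proposition~\ref{prop:embed} with $\theta=1/(8C_0n^4)$, and put $\varepsilon=\theta^{57}/(128n^4)$.

Given an $\varepsilon$-formulation of size $s$, let $\mathcal K$ be the set of $\pi\in\Pi_n$ with $g=0$ for which $p(\pi)$ extends to a solution. Since $p$ is affine, $\mathcal K$ is the projection of a polyhedron with $s+O(n^2)$ inequalities. By \eqref{eq:embed},
\[
\max_vH_\pi(v)\le-\frac1{4n^2}\quad\Longrightarrow\quad\pi\in\mathcal K\quad\Longrightarrow\quad\max_vH_\pi(v)\le\frac1{4n^2}.
\]
For $S\subset\{2,\dots,n\}$, define $\pi_S$ by
\[
H_{\pi_S}(v)=-\frac1{2n^2}\Big(1-\sum_{i\in S}\frac{1+v_1v_i}{2}\Big)^2-\frac1{4n^2}.
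\]
Expanding with $v_i^2=1$ gives a constant and terms $v_iv_j$, all with coefficients in $[-1,1]$. Thus $\pi_S\in\mathcal K$. For $S'\subset\{2,\dots,n\}$, let $v_i=1$ exactly when $i\in S'\cup\{1\}$. The slack of $\pi_S$ in the valid inequality $H_\pi(v)\le1/(4n^2)$ is
\[
\frac{(1-|S\cap S'|)^2+1}{2n^2}.
\]
By (a) and (b), $s+O(n^2)\ge2^{\Omega(n)}$.
\end{proof}

\subsection{Hardness of verification}
We use Shamir's theorem \cite{Shamir}, with public coins and perfect completeness, in the following form. Let $L\in\mathrm{PSPACE}$. From a word $w$ one can compute in polynomial time a circuit of AND and NOT gates with input bits $r_1,e_1,\dots,r_M,e_M$ and the following properties. A strategy chooses each $e_k$ as a function of $r_1,\dots,r_k$. If $w\in L$, some strategy makes the circuit accept for all $r$. If $w\notin L$, every strategy makes it accept with probability at most $\frac12$ for uniform $r$.

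The coins $r_k$ have to come from the player's Brownian motion. We make her report its value by means of a quadratic scoring rule, and use the parity of the report as the coin.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
\textbf{Step 1.} We define a loss. Introduce one bit for each AND gate, and write negation as $x\mapsto1-x$. For a gate with inputs $x,x'$ and output $x''$, the standard penalty
\[
xx'-2(x+x')x''+3x''
\]
is $0$ if $x''=xx'$, and at least $1$ otherwise (see \cite{BH}). Let $\Phi$ be the sum of these penalties and of one minus the output of the circuit. Then $\Phi=0$ if the gate bits are correct and the circuit accepts, and $\Phi\ge1$ otherwise.

Let $\Lambda=64M^2$, and let $d$ be the least integer with $4^d\ge384M^4\Lambda^4$. For each $k\le M$, introduce bits $x_{k,0},\dots,x_{k,d}$, and use $x_{k,0}$ as the input $r_k$. The \emph{report}
\[
N_k=\sum_{l=0}^d2^l\big(x_{k,l}-\tfrac12\big)
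\]
ranges over $(\Z+\frac12)\cap(-2^d,2^d)$, and $x_{k,0}$ is the parity of $\lfloor N_k\rfloor$. Give the date $k$ to $x_{k,l}$ and $e_k$, and the date $M$ to the gate bits. Introduce a sign $v_1$ with date $0$, and write each bit as $(1+v_1v_j)/2$ with a sign $v_j$ of the same date. Number the $n$ signs in order of date. Put
\[
S_k=\Lambda v_1B_k,\qquad\mathcal L=\Phi+8M\sum_{k=1}^M(N_k-S_k)^2 .
\]
The expressions $\Phi$ and $N_k^2$ involve only constants and products $v_iv_j$. The product $N_kS_k$ is a linear combination of terms $v_jB_{k_j}$, and $\E S_k^2=\Lambda^2k$. All coefficients are polynomially bounded in $|w|$. Hence we can compute a rational $\pi\in\Pi_n$ and a polynomially bounded integer $D\ge1$ such that, for all random signs $v$,
\begin{equation}\label{eq:loss}
D\,\E H_\pi(v)=\tfrac23M^2+\tfrac3{16}-\E\mathcal L .
\end{equation}

\textbf{Step 2.} Suppose that $v_1$ is $\cG_{1/2}$-measurable. Given $\cG_{k-1/2}$, the variable $S_k$ is Gaussian with variance $\Lambda^2/2$. Its density has total variation at most $2/\Lambda$ as a function on $\R$. The $2$-periodization of this density therefore differs from $\frac12$ by at most $2/\Lambda$. It follows that
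\begin{equation}\label{eq:uniform}
\big|\P(S_k\bmod2\in E\mid\cG_{k-1/2})-\tfrac12\mathrm{Leb}(E)\big|\le2/\Lambda\qquad\text{for Borel }E\subset[0,2).
\end{equation}
Let $\Delta_k=\dist(S_k,\Z+\frac12)^2\in[0,\frac14]$. By \eqref{eq:uniform}, $|\E\Delta_k-\frac1{12}|\le1/(2\Lambda)$, and so
\begin{equation}\label{eq:base}
\Big|8M\sum_k\E\Delta_k-\tfrac23M^2\Big|\le\tfrac1{16}.
\end{equation}

\textbf{Step 3.} Let $w\in L$. Take $v_1=1$, and let $N_k$ be an available report nearest to $S_k$. Answer the bits $x_{k,0}$ with the winning strategy, and set the gate bits correctly. These signs are admissible for $U^0$, and $\Phi=0$. Moreover,
\[
(N_k-S_k)^2\le\Delta_k+S_k^2\mathbf 1_{\{|S_k|\ge2^d\}},
\]
and the last term has mean at most $3\Lambda^4M^24^{-d}$. By \eqref{eq:base} and the choice of $d$, we get $\E\mathcal L\le\frac23M^2+\frac18$. Thus $U^0(\pi)\ge1/(16D)$ by \eqref{eq:loss}.

\textbf{Step 4.} Let $w\notin L$, and let $v$ be admissible for $U^{1/2}$. Let $\hat r_k$ be the parity of $\lfloor S_k\rfloor$. Let $A_k$ be the largest acceptance probability obtainable from the prefix $(\hat r_1,e_1,\dots,\hat r_k,e_k)$ when the later coins are fair. The prefix of $k-1$ rounds is $\cG_{k-1/2}$-measurable, so \eqref{eq:uniform} gives $\E A_k\le\E A_{k-1}+2/\Lambda$. Hence the circuit accepts $(\hat r,e)$ with probability at most $\frac12+2M/\Lambda$. Again by \eqref{eq:uniform}, the probability that some $S_k$ lies within $1/(16M)$ of $\Z$ is at most $\frac18+2M/\Lambda$. With probability at least $\frac5{16}$, neither event occurs.

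On this set there are two cases. If $x_{k,0}=\hat r_k$ for all $k$, then $\Phi\ge1$. Otherwise some $N_k$ is not the half-integer nearest to $S_k$, and then
\[
(N_k-S_k)^2-\Delta_k\ge2\dist(S_k,\Z)\ge\frac1{8M}.
\]
So the nonnegative variable $\mathcal L-8M\sum_k\Delta_k$ is at least $1$ with probability at least $\frac5{16}$. By \eqref{eq:base}, $\E\mathcal L\ge\frac23M^2+\frac14$. Thus $U^{1/2}(\pi)\le-1/(16D)$.

Finally, apply Proposition~\ref{prop:embed} with $\theta=1/(32C_0n^2D)$, and put $\varepsilon=\theta^{57}/(512n^2D)$. Then $\ER(p(\pi))\ge\varepsilon$ if $w\in L$, and $\ER(p(\pi))\le-\varepsilon$ otherwise. The integer $1/\varepsilon$ is polynomially bounded in $|w|$.
\end{proof}

\begin{remark}
We have not tried to optimize the powers of $\theta$, and the exponent $C$ in Theorem~\ref{thm:lower}(i) is large. Also, the hardness does not come from leaving the recommended controls out of the input. For $b=(1+\sin y)a$, the control that generates $y$ is explicit: it equals $(1+\sin y_t)^{-1}\frac{d}{dt}\arcsin(e^{t/2}y_t)$.
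\end{remark}

\subsection{The moderator's optimization problem}
We now remove the restriction to a menu. The price is that the game depends on the input, with polynomially large bounds and Lipschitz constants.

\begin{corollary}\label{cor:value}
Let $L\in\mathrm{PSPACE}$. From a word $w$ one can compute in polynomial time a number $\eta\ge1/\mathrm{poly}(|w|)$ and explicit coefficients of a game satisfying \cite[Assumptions 2.1]{CCT}, with $f^0\ge0$, such that:
\begin{enumerate}[label=(\roman*)]
\item if $w\notin L$, then $V=0$;
\item if $w\in L$, then no consistent correlated flow has both $\ER\le\eta$ and $J^0\le\eta$.
\end{enumerate}
In particular, after dividing $f^0$ by $\eta$, it is PSPACE-hard to distinguish $V=0$ from $V\ge1$.
\end{corollary}

\begin{proof}
Start from the game \eqref{eq:cost} for $b=(1+\sin y)a$, in which $b$ and $f$ vanish at $a=0$. Constants in this proof depend only on that game. Let $(y^j,c_j)_{j\le K}$, $p$ and $\varepsilon$ be the instance built from $w$ above. Listing each scenario twice, we may assume that $p_j\le\frac12$. Write $\ER(p)=G(p)-z$, where
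\[
G(p')=-\inf_\beta\sum_jp'_jJ(\beta,y^j),\qquad z=-\sum_jp_jc_j\in[0,1].
\]
Fix an integer $\Lambda\ge2+T\|f\|_\infty$, and define $\bar a$ by $2\Lambda\bar a\sum_jp_j(1-p_j)=z$. Then $\Lambda\bar a\le1$.

\textbf{Step 1.} The new game has the statistic $e^{t/2}\sin x$. For a small rational $\tau>0$, define the labels $l_j=j\tau/(2K)$. Let $h_j$ be the piecewise linear function with $h_j(l_i)=\mathbf 1_{\{i=j\}}$, constant on each side of $[l_1,l_K]$. The game has three stages, and in each the clock is restarted in the formulas below.
\begin{itemize}
\item The first stage has length $\tau$, drift $a$, and no costs.
\item The second has length $T$. The drift is $\sum_jh_j(y)(1+\sin y^j_t)a$, the player's cost is $\sum_jh_j(y)f(t,x,y^j_t,a)$, and the moderator's cost is $|a|+\min_j|y-l_j|$.
\item The third has length $1$ and zero drift. On the $j$th of $K$ equal subintervals, the player's cost is $-\Lambda Ka(h_j(y)-p_j)$. The moderator's cost is $(|a|-\bar a)^+$.
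\end{itemize}
Thus the population selects a label, the label selects a scenario, and the last stage tests the law of the label.

\textbf{Step 2.} Consider a consistent correlated flow with $J^0\le\eta$. Let $I$ be the index of a label nearest to $y^\mu_\tau$, and let $p'$ be its law. The statistic solves the backward heat equation and $\mu$ is $\mathcal F_0$-measurable. Hence It\^o's formula and the penalty $|a|$ give $\E|y^\mu_t-y^\mu_\tau|\le C\eta$ for $t\ge\tau$. With the penalty on the distance to the labels, this gives
\[
\E|y^\mu_t-l_I|\le C\eta\qquad\text{for }t\ge\tau .
\]
Replacing $y^\mu_t$ by $l_I$ in the last two stages therefore changes the cost of any control by $O(K^2\eta/\tau)$. Replacing $X_\tau$ by $0$ changes it by $O(\sqrt\tau)$.

Up to these errors, the best deviation costs $-G(p')-\Lambda\|p'-p\|_1$. Here the noise of the first stage is only an independent randomization, which does not help. The obedient player pays $O(\eta)$ in the second stage, because $|f|\le C|a|$. In the third she pays, up to the same errors, at least
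\[
-\Lambda\bar a\,\E\sum_j|\mathbf 1_{\{I=j\}}-p_j|=-2\Lambda\bar a\sum_jp'_j(1-p_j)\ge-z-2\|p'-p\|_1 .
\]
Since $|G(p')-G(p)|\le T\|f\|_\infty\|p'-p\|_1$, the regret is at least
\begin{equation}\label{eq:value}
\ER(p)-C(\sqrt\tau+K^2\eta/\tau).
\end{equation}

\textbf{Step 3.} Conversely, draw $I$ according to $p$. Recommend $\tau^{-1}\arcsin l_I$ in the first stage and $0$ in the second. On the $j$th subinterval of the third stage, recommend $\bar a\sgn(\mathbf 1_{\{I=j\}}-p_j)$. The statistic equals $l_I$ after time $\tau$, so $J^0=0$. Obedience costs $-z$, and the regret is at most $\ER(p)+C\sqrt\tau$.

Choose $\tau$ and then $\eta<\varepsilon/2$, both inverse polynomial, so that $C\sqrt\tau$ and $CK^2\eta/\tau$ are at most $\varepsilon/4$. Then Step 3 gives (i), and \eqref{eq:value} gives (ii).
\end{proof}

\section{Upper Bounds}\label{sec:upper}

We conclude by examining how sharp Theorem~\ref{thm:lower} is. Call a game \emph{computable} if $T$ is rational and $b,f$ can be evaluated at rational points, to any given number of digits, in polynomial time.

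\begin{theorem}\label{thm:upper}
Fix a computable regular game, and let $\varepsilon\le\frac12$.
\begin{enumerate}[label=(\roman*)]
\item The verification problem is in PSPACE.
\item If $b$ does not depend on $y$, it is solvable in polynomial time, and every menu has an $\varepsilon$-formulation of size at most $\varepsilon^{-C}$.
\item If $b=b_1(t,x,y)+b_2(t,a)$, it is solvable with error probability at most $\frac13$, in time $\exp(C\log^3(1/\varepsilon))$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}

In particular, verification is PSPACE-complete for the game \eqref{eq:cost} with $b=(1+\sin y)a$. The two theorems also give the following alternative.

\begin{corollary}
Let $b=b_1(x,y)+b_2(y,a)$ belong to $C^2_b$. If $\partial_y\partial_ab\not\equiv0$, then verification is PSPACE-hard for some regular game with this drift, in the coordinates \eqref{eq:normal}. Otherwise, it takes randomized quasi-polynomial time for every computable regular game with this drift.
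\end{corollary}

\begin{proof}
The first case is Theorem~\ref{thm:lower}(ii). In the second case $\partial_ab$ depends only on $a$. Hence $b(x,y,a)=b(x,y,0)+b(0,0,a)-b(0,0,0)$, and Theorem~\ref{thm:upper}(iii) applies.
\end{proof}

\begin{remark}
Three questions are not settled here. We do not classify the drifts $b_1(x,y)+b_2(x,a)$. We do not determine the size of $\varepsilon$-formulations in case (iii). Finally, all our results concern the open-loop deviations of \cite{CCF,CCT}. A deviating player who observes her own state faces a different problem.
\end{remark}

\appendix
\section{Upper Bounds: Technical Results}\label{app}

Fix a menu and a lottery. By It\^o's formula, the paths of all scenarios are $C$-Lipschitz. Let $h=T/N\le1$ and $t_k=kh$, and let $A_h\subset A$ be a uniform grid of mesh comparable to $h$. Let $[\,\cdot\,]$ denote rounding to a nearest point of $h^2\Z\cap[-1,1]$.

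Write $b=b'+b''$, where $b''=0$, $b''=b$ and $b''=b_2$ in cases (i), (ii) and (iii) respectively. For actions $a_k\in A_h$, set $X^j_0=0$ and
\begin{align*}
X^j_{k+1}&=X^j_k+h\,b'(t_k,X^j_k,y^j_{t_k},a_k)+\zeta_{k+1},\\
\zeta_{k+1}&=\big[h\,b''(t_k,X^j_k,y^j_{t_k},a_k)+W_{t_{k+1}}-W_{t_k}\big].
\end{align*}
In each case $\zeta_{k+1}$ does not depend on $j$. Let $\mathsf v_h$ be the least value of
\[
\E\sum_{k<N}h\sum_jp_jf(t_k,X^j_k,y^j_{t_k},a_k)
\]
when $a_k$ is a function of $\zeta_1,\dots,\zeta_k$. This is a finite decision problem. By backward induction, its value is unchanged if $a_k$ may also use $W$ up to time $t_k$ and independent randomization.

\begin{lemma}\label{lem:disc}
We have $\big|\mathsf v_h-\inf_\beta\sum_jp_jJ(\beta,y^j)\big|\le C\sqrt h$.
\end{lemma}

\begin{proof}
A Gaussian variable $\xi$ with mean $O(h)$ and variance $h$ satisfies $\E|[\xi]-\xi|\le Ch^2$. The rounding errors thus sum to $O(h)$ in $L^1$. A discrete strategy defines a piecewise constant deviation, and the usual Euler estimate shows that their costs differ by $O(\sqrt h)$.

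Conversely, fix $\beta$. Take $\tau_k$ uniform on $[t_{k-1},t_k]$, independent of each other and of $W$. Let $a_k$ be a point of $A_h$ nearest to $\beta_{\tau_k}$, with $a_0$ arbitrary. Fix $j$, write $X=X^{y^j}$, and let $\Psi$ be $b$ or $f$. Put $\Psi_s=\Psi(s,X_s,y^j_s,\beta_s)$. Given $W$, the variables $h\Psi_{\tau_k}-\int_{t_{k-1}}^{t_k}\Psi_s\,ds$ are independent, centred and $O(h)$. Since also $\E|X_{t_k}-X_{\tau_k}|\le C\sqrt h$, we get
\[
\E\Big|\sum_{i<k}h\,\Psi(t_i,X_{t_i},y^j_{t_i},a_i)-\int_0^{t_k}\Psi_s\,ds\Big|\le C\sqrt h\qquad(k\le N).
\]
With $\Psi=b$, the discrete Gronwall lemma gives $\E|X^j_k-X_{t_k}|\le C\sqrt h$. With $\Psi=f$, we conclude that the costs differ by $O(\sqrt h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $N=\lceil C\varepsilon^{-2}\rceil$ with $C$ large, so that the error in Lemma~\ref{lem:disc} is at most $\varepsilon/4$. It then suffices to compute $\mathsf v_h$ within $\varepsilon/2$. Coefficients and Gaussian probabilities are evaluated to $N^2$ binary digits. The recursions below amplify numerical errors by at most $N^{O(N)}$, so these errors are negligible.

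\textbf{Step 1.} The decision tree has depth $N$ and polynomial branching. A depth-first evaluation uses polynomial space, which proves (i).

In case (ii), all $X^j_k$ coincide and take polynomially many values. They form a Markov decision process, say with transition probabilities $P_k(x,a,x')$, and backward induction takes polynomial time. Moreover, $\mathsf v_h\ge\sum_jp_jc_j$ if and only if there are numbers $u_k(x)$ with $u_N=0$, $u_0(0)\ge\sum_jp_jc_j$, and
\[
u_k(x)\le h\sum_jp_jf(t_k,x,y^j_{t_k},a)+\sum_{x'}P_k(x,a,x')\,u_{k+1}(x')\qquad\text{for all }k,x,a .
\]
This system is linear in $(p,u)$, and it is the required formulation.

\textbf{Step 2.} In case (iii), the states are functions of the node $\omega=(\zeta_1,\dots,\zeta_k)$ alone. Write $h\ell_k(\omega,a)$ for the running cost. Let $P_{k,a}$ be the law of $\zeta_{k+1}$ under the action $a$, and let $P$ be the law of $[W_h]$. From now on, expectations refer to independent $\zeta_k$ with law $P$, and $\E_k,\Var_k$ are conditional on the first $k$ of them. The value function satisfies $Y_0=\mathsf v_h$, $Y_N=0$ and $Y_k=\E_kY_{k+1}+\mathsf H_k(Y_{k+1})$, where
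\[
\mathsf H_k(Y)(\omega)=\min_{a\in A_h}\Big\{h\ell_k(\omega,a)+\sum_\zeta\big(P_{k,a}(\zeta)-P(\zeta)\big)Y(\omega,\zeta)\Big\}.
\]
Rounding does not increase the $\chi^2$-divergence, so $\chi^2(P_{k,a}\|P)\le e^{h\|b_2\|_\infty^2}-1\le C_1h$ for a constant $C_1>0$. By the Cauchy--Schwarz inequality,
\[
|\mathsf H_k(Y)-\mathsf H_k(Y')|^2\le C_1h\,\Var_k(Y-Y').
\]
Define the Picard iterates $Y^0=0$ and $Y^{r+1}_k=\E_k\sum_{i=k}^{N-1}\mathsf H_i(Y^r_{i+1})$. Put $\Delta^r=Y^r-Y$, $s^r_k=\E\Var_k\Delta^r_{k+1}$ and $\lambda=1+4C_1h$. Young's inequality gives
\[
\E(\Delta^{r+1}_k)^2\le\lambda\Big(\E(\Delta^{r+1}_{k+1})^2-s^{r+1}_k+\tfrac14s^r_k\Big).
\]
Multiply by $\lambda^k$ and sum over $k$. With $\Sigma_r=\sum_k\lambda^{k+1}s^r_k$, we obtain
\[
(\Delta^{r+1}_0)^2+\Sigma_{r+1}\le\Sigma_r/4 .
\]
Since $\Sigma_0\le CN$, there is $R=O(\log N)$ with $|Y^R_0-\mathsf v_h|\le\varepsilon/4$.

\textbf{Step 3.} We evaluate $Y^R_0$ by nested sampling. To estimate $Y^{r+1}$ at a node, draw $S$ independent continuations under $P$. Estimate $Y^r$ recursively at all children of the visited nodes, and average the resulting sums of the $\mathsf H_i$.

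The map $\mathsf H_i$ is $2$-Lipschitz for the supremum norm, and $|Y^r|\le C(3N)^r$. Put $\eta=\varepsilon(3N)^{-R}/8$ and $S=N^{C_2R}$ with $C_2$ large. By Hoeffding's inequality, in each call the sample average of the exact sums is within $\eta$ of its mean, except with probability at most $e^{-N}$. There are $N^{O(R^2)}$ calls, so with probability at least $\frac34$ none is exceptional. In that case the largest error $e_r$ at level $r$ satisfies $e_0=0$ and $e_{r+1}\le\eta+2Ne_r$, whence $e_R\le\varepsilon/8$. The running time is $N^{O(R^2)}=\exp(O(\log^3(1/\varepsilon)))$ times a polynomial in the input length.
\end{proof}

\end{document}
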